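\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tU}{\tilde{\mathcal{U}}}
\newcommand{\tZ}{\tilde{\mathcal{Z}}}

\begin{document}

\title{A Short Convergence Proof for a Distributed Solver in Model Predictive Consensus Control of Constrained Linear Multi-agent Systems}
\author{Claude}
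\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed primal--dual solver of Bai, Liu, Wang and Duan for model predictive consensus control of heterogeneous linear agents with convex constraints and positive definite quadratic weights. Their main theorem states that the solver converges under local step-size conditions, provided that the problem is feasible and a relative interior assumption holds. A short proof of this theorem is given. Since the cost is quadratic, one iteration is exactly a perturbed optimality condition. Comparing it with the unperturbed condition bounds the squared error by a telescoping difference, with no descent lemma, duality gap or fixed-point theorem. A second argument, which uses no duality theory, shows that the relative interior assumption can be dropped. The ergodic rate and the closed-loop guarantees are also recovered under their original hypotheses.
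\end{abstract}

\section{Introduction}
Consensus control asks a network of agents to agree on a common state through local communication. When states and inputs are constrained, model predictive control (MPC) is a natural tool, and its performance can be improved by treating the agreed equilibrium as a decision variable. Bai, Liu, Wang and Duan~\cite{Bai} develop such a scheme for heterogeneous linear agents. Its central result, \cite[Theorem~1]{Bai}, is the convergence of a distributed projected primal--dual solver for the MPC problem. The proof there passes through function values. A three-point descent lemma and four expansions into squared norms give an inequality in two block metrics. This inequality drives a Lagrangian gap to zero, and quadratic growth finally converts the gap into a distance.

The solver belongs to a well-studied family, which includes the proximal method of multipliers~\cite{Roc76}, the Condat--V\~u algorithm~\cite{Condat,Vu}, and decentralized proximal gradient methods~\cite{Shi,Aybat}. The shortest analyses of this family view an iteration as a proximal step in a modified metric~\cite{HeYuan,Tour,LuYang}. Closest to the present paper is the work of Condat, Kitahara, Contreras and Hirabayashi~\cite[Section~2.1]{Tour}, who absorb the Hessian of a quadratic cost into the metric. These analyses allow costs that are merely convex, so convergence of the iterates takes a further step: the Krasnosel'ski\u{\i}--Mann theorem in~\cite{Tour}, or a study of cluster points in~\cite{Mal}. The four-line proof of Lu and Yang~\cite{LuYang} concerns the rate of the averaged iterates.

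Proofs of this kind start from an optimal Lagrange multiplier, which \cite{Bai} secures by a relative interior assumption. Without a multiplier, primal convergence results are known for the averaged iterates of the primal--dual hybrid gradient method~\cite{Mal}, for the augmented Lagrangian method~\cite{ACT}, and for Uzawa's method with a strongly convex cost~\cite{LST}. The last two methods minimize a Lagrangian or an augmented Lagrangian at each iteration, whereas the solver of~\cite{Bai} takes one projected gradient step.

Working throughout in the setting of~\cite{Bai}, this paper makes the following contributions.
\begin{enumerate}
\item[(1)] The convergence theorem of~\cite{Bai} is proved by adding two variational inequalities and summing the result (Theorem~\ref{thm:main}). The proof combines the Hessian absorption of~\cite{Tour} with the comparison step of the classical analysis of Uzawa's method~\cite[Chapter~9]{Ciarlet}. Both devices are known. The point is that together they remove the function-value estimates as well as the fixed-point step.
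\item[(2)] For a feasible problem and the same step sizes, the iterates are shown to converge without the relative interior assumption, even if no multiplier exists (Proposition~\ref{prop:free}). This gives a second proof of the convergence theorem, free of duality theory.
\item[(3)] When a multiplier exists, the ergodic rate of~\cite{Bai} is derived from the same variational inequality, with a constant that is no larger (Corollary~\ref{cor:rate}).
\end{enumerate}
For completeness, the closed-loop theorem of~\cite{Bai} is also proved. That proof is the standard shifting argument~\cite{Mayne,Bai}, and no novelty is claimed for it.

\textbf{Notation:} The symbols $\col\{\cdot\}$ and $\diag\{\cdot\}$ form stacked vectors and block diagonal matrices. For a symmetric matrix $W$, the relations $W>0$ and $W\ge0$ mean positive definite and semidefinite, and $\|a\|_W^2=a^\top Wa$. The Euclidean projection onto a set $\mathcal S$ is $\mathcal P_{\mathcal S}$, and $\ri\mathcal S$ is the relative interior. The symbols $\otimes$ and $\oplus$ are the Kronecker product and the Minkowski sum.

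\section{Preliminaries and Problem Formulation}
\subsection{Problem Statement}
As in~\cite{Bai}, agent $i\in\{1,\ldots,N\}$ obeys
\begin{equation}\label{dyn}
x_i(k+1)=A_ix_i(k)+B_iu_i(k),
\end{equation}
where $B_i\in\mathbb R^{n\times m}$ has full column rank. Its state must lie in a closed convex set $\mathcal X_i$ and its input in a compact convex set $\mathcal U_i$. With $D_i=(B_i^\top B_i)^{-1}B_i^\top(I-A_i)$, its admissible equilibria form a chosen nonempty closed convex set
\[
\tZ_i\subseteq\{z\in\mathcal X_i\mid (A_i+B_iD_i)z=z,\ D_iz\in\mathcal U_i\}.
\]
Communication takes place over a connected undirected graph with Laplacian $\cL$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $\cL_{ii}$. Write $\tilde\cL=\cL\otimes I_n$.

\subsection{MPC-based Problem Formulation}
Fix a horizon $\cT\ge1$, weights $Q_i,R_i,P_i>0$, and nonempty closed convex terminal sets $\mathcal X_{i\cT}\subseteq\mathcal X_i$. At a prediction time $t_k$, an input sequence $\bu_i=\col\{u_i(0),\ldots,u_i(\cT-1)\}$ generates predicted states $x_i(l|t_k)$ through \eqref{dyn}, starting from $x_i(0|t_k)=x_i(t_k)$. Its cost relative to an equilibrium $z_i$ is
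\begin{align}
J_i(\bu_i,z_i)={}&\sum_{l=0}^{\cT-1}\big(\|x_i(l|t_k)-z_i\|_{Q_i}^2+\|u_i(l)-D_iz_i\|_{R_i}^2\big)\nonumber\\
&+\|x_i(\cT|t_k)-z_i\|_{P_i}^2.\label{cost}
\end{align}
Let $\tU_i$ be the closed convex set of those $\bu_i$ for which $u_i(l)\in\mathcal U_i$ and $x_i(l|t_k)\in\mathcal X_i$ for $0\le l<\cT$, and $x_i(\cT|t_k)\in\mathcal X_{i\cT}$. Put $\mathbf U=\col\{\bu_1,\ldots,\bu_N\}$, $\mathbf Z=\col\{z_1,\ldots,z_N\}$, $w=\col\{\mathbf U,\mathbf Z\}$, and
\[
\cC=\prod_{i=1}^N\tU_i\times\prod_{i=1}^N\tZ_i,\qquad M=\diag\{\mathbf 0,\tilde\cL\}.
\]
Then $M\ge0$, and $Mw=\mathbf 0$ means $z_1=\cdots=z_N$.

\begin{problem}\label{prob}
Minimize $\bJ(w)=\sum_{i=1}^NJ_i(\bu_i,z_i)$ subject to $w\in\cC$ and $Mw=\mathbf 0$.
\end{problem}

\begin{assumption}[{\cite[Assumption~2]{Bai}}]\label{ass}
$\bigcap_{i=1}^N\ri\tZ_i\ne\emptyset$.
\end{assumption}

The MPC scheme applies the first $\Delta t$ optimal inputs, where $1\le\Delta t\le\cT$, and solves Problem~\ref{prob} again at $t_{k+1}=t_k+\Delta t$.

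\section{Distributed Solver for the MPC Problem}
\subsection{Distributed Algorithm}
Fix a prediction time. Given $\rho>0$ and step sizes $g_{u_i},g_{z_i}>0$, the solver \cite[Algorithm~2]{Bai} performs the updates
\begin{subequations}\label{alg}
\begin{align}
\bu_i^{q+1}&=\mathcal P_{\tU_i}\big\{\bu_i^q-g_{u_i}\nabla_{\bu_i}J_i(\bu_i^q,z_i^q)\big\},\label{algu}\\
z_i^{q+1}&=\mathcal P_{\tZ_i}\Big\{z_i^q-g_{z_i}\Big[\nabla_{z_i}J_i(\bu_i^q,z_i^q)\nonumber\\
&\qquad+\sum_{j\in\mathcal N_i}\big(\lambda_i^q-\lambda_j^q+\rho(z_i^q-z_j^q)\big)\Big]\Big\},\label{algz}\\
\lambda_i^{q+1}&=\lambda_i^q+\rho z_i^{q+1}.\label{algl}
\end{align}
\end{subequations}
Convergence refers to the infinite sequence, so the stopping test of~\cite{Bai} plays no role. Write $\bLam^q=\col\{\lambda_1^q,\ldots,\lambda_N^q\}$ and $\mu^q=\col\{\mathbf 0,\bLam^q\}$. Let $G$ be the diagonal matrix that assigns to each coordinate of $w$ its step size, let $H$ be the constant Hessian of $\bJ$, and define
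\begin{equation}\label{S}
S=G^{-1}-H-\rho M.
\end{equation}

\subsection{Convergence Analysis}
Let $L_{\delta_i}$ be a Lipschitz constant of $\nabla J_i$. The main result is the following.

\begin{theorem}\label{thm:main}
Let Problem~\ref{prob} be feasible, let Assumption~\ref{ass} hold, and let the step sizes of every agent satisfy
\begin{equation}\label{step}
g_{u_i}^{-1}\ge L_{\delta_i},\qquad g_{z_i}^{-1}\ge L_{\delta_i}+2\rho\cL_{ii}.
\end{equation}
Then Problem~\ref{prob} has a unique solution $w^\star$, and for any $w^0$ and $\bLam^0$ the iterates \eqref{alg} satisfy $\sum_q\|w^q-w^\star\|^2<\infty$. In particular, $(\mathbf U^q,\mathbf Z^q)\to(\mathbf U^\star,\mathbf Z^\star)$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:main}.\qed

\begin{remark}
Theorem~1 of~\cite{Bai} is the convergence assertion with strict inequalities in \eqref{step} and $\bLam^0=\mathbf 0$. The present proof is shorter because $S$ accounts exactly for the use of the previous iterate in \eqref{alg}. No linearization error is left to estimate, and the step sizes enter only through $S\ge0$. Moreover, the quantity that is summed is the squared error itself, rather than a gap as in~\cite{Bai} or a fixed-point residual as in the Krasnosel'ski\u{\i}--Mann theorem. The proof therefore ends with the summation, and the singularity of $M$, or of $S$, needs no separate treatment.
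\end{remark}

The rate estimate \cite[Corollary~1]{Bai} is obtained next. Write $\bJ^\star=\bJ(w^\star)$, and recall that $\bLam^\star$ is an optimal multiplier if $w^\star$ minimizes $\bJ(w)+\bLam^{\star\top}\tilde\cL\mathbf Z$ over $\cC$.

\begin{corollary}\label{cor:rate}
Let Problem~\ref{prob} be feasible, let \eqref{step} hold, and let $\bLam^0=\mathbf 0$. Suppose that $\bLam^\star$ is an optimal multiplier and $\gamma>\|\bLam^\star\|$. Then for all $t\ge1$ the average $\hat w=\col\{\hat{\mathbf U},\hat{\mathbf Z}\}=\frac1t\sum_{q=1}^tw^q$ satisfies
\[
\bJ(\hat w)-\bJ^\star\le\frac{\Gamma}{t},\qquad
\|\tilde\cL\hat{\mathbf Z}\|\le\frac{\Gamma}{t(\gamma-\|\bLam^\star\|)},
\]
where $\Gamma=\frac12\|w^0-w^\star\|_S^2+\frac{\gamma^2}{2\rho}\lambda_{\max}(\cL)$.
\end{corollary}
\noindent\textbf{Proof.} See Appendix~\ref{app:rate}.\qed

\smallskip
The corresponding constant in~\cite{Bai} is $\Gamma+\frac12\|w^0-w^\star\|_H^2$. Assumption~\ref{ass} serves only to provide a multiplier, and convergence does not depend on it.

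\begin{proposition}\label{prop:free}
Let Problem~\ref{prob} be feasible and let \eqref{step} hold. Then $w^q\to w^\star$ for any $w^0$ and $\bLam^0$, whether or not Assumption~\ref{ass} holds.
\end{proposition}
\noindent\textbf{Proof.} See Appendix~\ref{app:free}.\qed

\begin{remark}
The proof adapts an idea from the analysis of dual methods without multipliers~\cite{ACT,LST}, namely that the dual values increase to $\bJ^\star$. Their role is played here by the Lagrangian at the current iterate, which increases up to summable errors. Proposition~\ref{prop:free} asserts neither a rate nor square summability of the errors.
\end{remark}

\section{Closed-loop Analysis of the MPC Framework}
The remaining result of~\cite{Bai} concerns the system obtained when the limit $w^\star$ of the solver is used for control.

\begin{theorem}[{\cite[Theorem~2]{Bai}}]\label{thm:loop}
Let Problem~\ref{prob} be feasible at $t_0$, and let its exact solution be applied at each prediction time. Suppose that each agent has a gain $K_i$ such that, with $\Phi_i=A_i+B_iK_i$,
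\begin{equation}\label{tcost}
\sum_{h=0}^{\Delta t-1}(\Phi_i^h)^\top(Q_i+K_i^\top R_iK_i)\Phi_i^h+(\Phi_i^{\Delta t})^\top P_i\Phi_i^{\Delta t}\le P_i
\end{equation}
and
\begin{equation}\label{tset}
\begin{aligned}
K_i\mathcal X_{i\cT}\oplus(D_i-K_i)\tZ_i&\subseteq\mathcal U_i,\\
\Phi_i\mathcal X_{i\cT}\oplus(I-\Phi_i)\tZ_i&\subseteq\mathcal X_{i\cT}.
\end{aligned}
\end{equation}
Then Problem~\ref{prob} is feasible at every $t_k$, the state and input constraints always hold, and $x_i(t)-x_j(t)\to\mathbf 0$ for all $i,j$.
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:loop}.\qed

\section{An Illustrative Example}
This section shows that Proposition~\ref{prop:free} covers problems with no optimal multiplier. Take two neighboring agents with $\cT=1$ and $A_i=B_i=Q_i=R_i=P_i=I_2$, so that $D_i=\mathbf 0$. Let $\mathcal X_i=\mathcal X_{i\cT}=\mathbb R^2$, let $\mathcal U_i$ be the closed unit disc, and let both agents start at $[0,1]^\top$. Let $\tZ_1$ and $\tZ_2$ be the closed unit discs centered at $[\pm1,0]^\top$.

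These discs meet only at the origin. Hence $z_i^\star=\mathbf 0$ and $\bu_i^\star=[0,-\frac12]^\top$, and $\nabla_{z_i}J_i=[0,-3]^\top$ at the solution. The normals to both discs at the origin are horizontal. An optimal multiplier would thus make both vectors $[0,-3]^\top\pm(\lambda_1^\star-\lambda_2^\star)$ horizontal, although their sum is $[0,-6]^\top$. So there is no saddle point with which to compare the iterates. Under \eqref{step}, the sequence $w^q$ converges nonetheless.

\section{Conclusion}
The convergence theorem for the distributed solver of~\cite{Bai} has been reduced to one variational inequality, whose comparison with the optimality condition makes the squared errors summable. The same inequality yields the ergodic rate when a multiplier exists. It also shows that, in the linear-quadratic setting considered, feasibility and the local step-size conditions suffice for convergence.

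\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Two textbook facts are needed. The proof in~\cite{Bai} also uses both.

\begin{lemma}[Projection inequality]\label{lem:proj}
If $\mathcal S$ is nonempty, closed and convex and $p=\mathcal P_{\mathcal S}\{a\}$, then $\ip{p-a}{v-p}\ge0$ for all $v\in\mathcal S$.
\end{lemma}

\begin{lemma}[Multiplier rule]\label{lem:kkt}
Let $w^\star$ minimize a differentiable function $f$ over $\cC\cap\ker M$, where $\cC$ is convex, $M$ is symmetric, and $\ri\cC$ meets $\ker M$. Then there is a vector $\mu^\star$ with $\ip{\nabla f(w^\star)+M\mu^\star}{v-w^\star}\ge0$ for all $v\in\cC$.
\end{lemma}

The first is the first-order condition for a nearest point. The second is the sum rule for normal cones \cite[Corollary~23.8.1]{Roc70}, since the normal cone of $\ker M$ is the range of $M$. In addition, for $W\ge0$ the inequality $\|a-b\|_W^2\ge0$ reads
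\begin{equation}\label{tele}
2\ip{Wa}{a-b}\ge\|a\|_W^2-\|b\|_W^2.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\emph{Step 1: $H>0$ and $S\ge0$.}
The form $\frac12\|w\|_H^2$ is the total cost \eqref{cost} with zero initial states. It is at least
\[
\sum_i\Big(\|z_i\|_{Q_i}^2+\sum_l\|u_i(l)-D_iz_i\|_{R_i}^2\Big),
\]
which vanishes only at $w=\mathbf 0$. Hence $H>0$, and $\bJ$ has a unique minimizer $w^\star$ on the nonempty closed convex feasible set. Next,
\begin{align*}
\|w\|_H^2&\le\sum_iL_{\delta_i}\big(\|\bu_i\|^2+\|z_i\|^2\big),\\
\|w\|_M^2&=\sum_{\text{edges }\{i,j\}}\|z_i-z_j\|^2\le2\sum_i\cL_{ii}\|z_i\|^2,
\end{align*}
so \eqref{step} gives $S\ge0$.

\emph{Step 2: One iteration.}
For $q\ge1$ put $d^q=w^q-w^{q-1}$. Apply Lemma~\ref{lem:proj} to each projection in \eqref{alg}, divide by its step size, and add. For all $v\in\cC$,
\[
\ip{G^{-1}d^q+\nabla\bJ(w^{q-1})+M(\mu^{q-1}+\rho w^{q-1})}{v-w^q}\ge0.
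\]
By \eqref{algl},
\begin{equation}\label{dual}
M(\mu^q-\mu^{q-1})=\rho Mw^q,
\end{equation}
so $M(\mu^{q-1}+\rho w^{q-1})=M\mu^q-\rho Md^q$. Also $\nabla\bJ(w^{q-1})=\nabla\bJ(w^q)-Hd^q$. Thus
\begin{equation}\label{VI}
\ip{\nabla\bJ(w^q)+M\mu^q+Sd^q}{v-w^q}\ge0,\quad\forall v\in\cC.
\end{equation}

\emph{Step 3: Comparison with the optimum.}
Each $\tU_i$ is nonempty and convex, so it has a relative interior point. By Assumption~\ref{ass}, $\ri\cC$ therefore meets $\ker M$, and Lemma~\ref{lem:kkt} gives $\mu^\star$ with
\begin{equation}\label{KKT}
\ip{\nabla\bJ(w^\star)+M\mu^\star}{v-w^\star}\ge0,\quad\forall v\in\cC.
\end{equation}
Put $e^q=w^q-w^\star$ and $y^q=\mu^q-\mu^\star$. Since $Mw^\star=\mathbf 0$, \eqref{dual} says that $Me^q=\rho^{-1}M(y^q-y^{q-1})$. Adding \eqref{VI} at $v=w^\star$ to \eqref{KKT} at $v=w^q$ then gives
\[
\|e^q\|_H^2+\ip{Se^q}{e^q-e^{q-1}}+\rho^{-1}\ip{My^q}{y^q-y^{q-1}}\le0.
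\]
By \eqref{tele}, the numbers $V_q=\|e^q\|_S^2+\rho^{-1}\|y^q\|_M^2\ge0$ satisfy
\[
2\|e^q\|_H^2\le V_{q-1}-V_q.
\]
Hence $2\sum_{q\ge1}\|e^q\|_H^2\le V_0$. As $H>0$, the theorem follows.\qed

\smallskip
Steps 1 and 2 do not use Assumption~\ref{ass}. They remain in force in the next two appendices, as does the notation $d^q$, $e^q$. There we also use the following consequence of \eqref{tele} and \eqref{dual}:
\begin{equation}\label{sumdual}
\sum_{q=1}^t\ip{M\mu^q}{w^q}\ge\frac{\|\mu^t\|_M^2-\|\mu^0\|_M^2}{2\rho}.
\end{equation}

\section{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
Convexity gives $\bJ(w^q)-\bJ^\star\le\ip{\nabla\bJ(w^q)}{e^q}$, so \eqref{VI} at $v=w^\star$ yields
\[
\bJ(w^q)-\bJ^\star+\ip{M\mu^q}{w^q}+\ip{Se^q}{e^q-e^{q-1}}\le0.
\]
Sum over $q=1,\ldots,t$. By Jensen's inequality, \eqref{sumdual} with $\mu^0=\mathbf 0$, and \eqref{tele},
\[
t\big(\bJ(\hat w)-\bJ^\star\big)+\frac1{2\rho}\|\mu^t\|_M^2\le\frac12\|e^0\|_S^2.
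\]
Since $M\mu^t=\rho tM\hat w$ and $\|M\mu^t\|^2\le\lambda_{\max}(\cL)\|\mu^t\|_M^2$,
\[
t\gamma\|M\hat w\|\le\frac{\gamma^2\lambda_{\max}(\cL)+\|\mu^t\|_M^2}{2\rho}.
\]
Adding the last two displays gives $\bJ(\hat w)-\bJ^\star+\gamma\|\tilde\cL\hat{\mathbf Z}\|\le\Gamma/t$, which contains the first estimate. As $\hat w\in\cC$, the definition of $\bLam^\star$ gives $\bJ(\hat w)-\bJ^\star\ge-\|\bLam^\star\|\,\|\tilde\cL\hat{\mathbf Z}\|$, and the second estimate follows.\qed

\section{Proof of Proposition~\ref{prop:free}}\label{app:free}
Throughout, $q\ge1$, so that $w^q\in\cC$.

\emph{Step 1: The increments are square summable.}
Add \eqref{VI} for index $q$ at $v=w^{q+1}$ to \eqref{VI} for index $q+1$ at $v=w^q$. By \eqref{dual},
\begin{align*}
\|d^{q+1}\|_H^2&+\ip{Sd^{q+1}}{d^{q+1}-d^q}\\
&+\rho\ip{Mw^{q+1}}{w^{q+1}-w^q}\le0.
\end{align*}
Summing with \eqref{tele} gives $2\sum_{q\ge2}\|d^q\|_H^2\le\|d^1\|_S^2+\rho\|w^1\|_M^2$. Hence the numbers $\varepsilon_q=\|Sd^q\|_{H^{-1}}^2$ are summable.

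\emph{Step 2: The Lagrangian converges.}
Put $\ell_q=\bJ(w^q)+\ip{M\mu^q}{w^q}$. For $v\in\cC$, expand the quadratic $\bJ$ about $w^q$, and then use \eqref{VI} and Young's inequality:
\begin{align*}
\bJ(v)+\ip{M\mu^q}{v}&\ge\ell_q-\ip{Sd^q}{v-w^q}+\tfrac12\|v-w^q\|_H^2\\
&\ge\ell_q-\varepsilon_q+\tfrac14\|v-w^q\|_H^2.
\end{align*}
The choices $v=w^\star$ and $v=w^{q+1}$, the latter with \eqref{dual}, give
\begin{align}
\tfrac14\|e^q\|_H^2&\le\bJ^\star-\ell_q+\varepsilon_q,\label{upper}\\
\rho\|w^{q+1}\|_M^2&\le\ell_{q+1}-\ell_q+\varepsilon_q.\label{mono}
\end{align}
The sequence $\ell_q+\sum_{j=1}^{q-1}\varepsilon_j$ is nondecreasing by \eqref{mono} and bounded above by \eqref{upper}. So $\ell_q$ has a finite limit $\ell$, and \eqref{mono} shows that $Mw^q\to\mathbf 0$.

\emph{Step 3: The limit is at least $\bJ^\star$.}
First, $\liminf_q\bJ(w^q)\ge\bJ^\star$. Otherwise some subsequence has $\bJ(w^q)\le c<\bJ^\star$. It is bounded because $H>0$, and any of its cluster points lies in $\cC\cap\ker M$ and has cost at most $c$, which is impossible. Now \eqref{sumdual} gives
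\[
\frac1t\sum_{q=1}^t\ell_q\ge\frac1t\sum_{q=1}^t\bJ(w^q)-\frac{\|\mu^0\|_M^2}{2\rho t}.
\]
Letting $t\to\infty$ yields $\ell\ge\bJ^\star$, and \eqref{upper} forces $e^q\to\mathbf 0$.\qed

\section{Proof of Theorem~\ref{thm:loop}}\label{app:loop}
Suppose that Problem~\ref{prob} is feasible at $t_k$. It has a solution because $H>0$. Let $\bJ_k^\star$ be the optimal value and $z^{(k)}$ the common optimal equilibrium. Prolong each optimal prediction for $l=\cT,\ldots,\cT+\Delta t-1$ by
\[
u_i(l)=K_i\big(x_i(l|t_k)-z^{(k)}\big)+D_iz^{(k)}.
\]
Since $(A_i+B_iD_i)z^{(k)}=z^{(k)}$, the new states satisfy
\[
x_i(l+1|t_k)-z^{(k)}=\Phi_i\big(x_i(l|t_k)-z^{(k)}\big).
\]
By \eqref{tset} and induction on $l$, the new inputs lie in $\mathcal U_i$ and the new states in $\mathcal X_{i\cT}\subseteq\mathcal X_i$. As $x_i(t_{k+1})=x_i(\Delta t|t_k)$, deleting the first $\Delta t$ inputs and keeping $z^{(k)}$ gives a feasible point at $t_{k+1}$. This proves feasibility at all prediction times, and with it the constraints.

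By \eqref{tcost}, the appended stage costs and the new terminal cost together do not exceed the old terminal cost. The deletion removes the first $\Delta t$ stage costs, so
\[
\sum_{i=1}^N\sum_{t=t_k}^{t_{k+1}-1}\|x_i(t)-z^{(k)}\|_{Q_i}^2\le\bJ_k^\star-\bJ_{k+1}^\star.
\]
The sequence $\bJ_k^\star$ is thus nonincreasing and nonnegative, and the right side tends to zero. Since $Q_i>0$ and $z^{(k)}$ is shared by all agents, $x_i(t)-x_j(t)\to\mathbf 0$.\qed

\end{document}
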